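# Learning Free-Choice Workflow Nets with Quadratically Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esparza, Leucker and Schlund showed that a sound workflow net can be learned from a teacher who completes partial executions to use cases or rejects them, and that this takes exponentially many queries in the worst case. We show that the explosion disappears for free-choice nets. Every sound free-choice workflow net with $n$ transitions can be learned from this teacher in polynomial time with $O(n^2)$ queries, which is optimal. The learner asks no equivalence queries, is given only the names of the tasks, and returns a sound free-choice workflow net. If the teacher only answers yes or no, then $O(n^3)$ queries and polynomial time suffice, even for arbitrary connected, live and safe free-choice nets. For live and bounded free-choice nets, exponential time is necessary.

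## 1. Introduction

The people who carry out a business process can usually tell whether a sequence of tasks is possible, even if they cannot draw a model of the process. Esparza, Leucker and Schlund [9] turned this observation into a learning problem. A *Learner* submits sequences of tasks, and a *Teacher* rejects each sequence or extends it to a complete use case. Their algorithm WNL reconstructs the reachability graph of the unknown workflow net and synthesizes a net from it. They also prove an exponential lower bound on the number of queries.

The two exponential bounds have different causes. WNL visits every reachable marking, so it is exponential already for a process consisting of independent tasks. The lower bound uses a transition that competes with other tasks for an unknown selection of their input places. This pattern is excluded in *free-choice* nets, the class to which most workflow models used in practice belong. So is concurrency itself expensive to teach, or only its interference with choice?

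We prove that only the interference is expensive. A sound free-choice workflow net with $n$ transitions can be learned from the Teacher of [9] with at most $5n^2+3n$ queries, and $\Omega(n^2)$ queries are necessary. The runtime is polynomial in $n$ and the length of the Teacher's answers, and the output is again a sound free-choice workflow net. At the price of a factor $n$ in the number of queries, the Learner can work with yes/no answers alone. This second algorithm learns every connected, live and safe free-choice net, reversible or not.

The closest earlier result is due to Muscholl and Walukiewicz [14]. They learn sound deterministic negotiations, a close relative of sound free-choice workflow nets, with a number of queries polynomial in the size of the model. Their Learner is told which sequential processes take part in each action. As in Angluin's algorithm [5], it also asks *equivalence* queries, so the Teacher must check entire models and supply counterexamples. We need neither assumption. On the other hand, they allow an action to label several nodes, whereas we follow [9] in having one transition per task.

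In process mining, the $\alpha$-algorithm and its extension to short loops [4, 13] rediscover structured workflow nets, a proper subclass of the free-choice ones, from logs that are assumed to be complete. Weidlich and van der Werf [16] relate the behaviour of sound free-choice workflow nets to binary relations on their tasks, and our trigger relation is of this kind. Van der Aalst [2, 3] proved that a reachable marking of such a net is determined by the transitions it enables. This simplifies the comparison of markings in WNL, but leaves exponentially many markings to visit. To our knowledge, no polynomial algorithm without equivalence queries was known for this class.

A polynomial algorithm faces three obstacles:

(a) it can inspect only a tiny fraction of the reachable markings;

(b) it must recover arcs from a task $t$ to an input place of a task $t'$ even if $t'$ never becomes enabled by an occurrence of $t$; and

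(c) it must steer an unknown net to the markings it wants to inspect.

For (a) we use the *blocking markings* of Gaujal, Haar and Mairesse [10], whose counterpart for negotiations is also used in [14]. For (b) we show that the condition "$t$ can no longer occur before $t'$" behaves like a place whenever $t$ can enable $t'$. These places describe the whole language and can be computed by linear programming. For (c) we show that each blocking marking can be extracted from one sufficiently varied execution with fewer than $n$ negative answers.

**Outline.** Section 2 collects definitions and known results. Section 3 presents the algorithm and the matching lower bound. Section 4 removes the need for completions, and Section 5 shows that safety cannot be weakened to boundedness.

## 2. Preliminaries

### 2.1. Petri Nets

A net is a tuple $N=(P,T,F,m_0)$ of places, transitions, arcs and an initial marking. All arcs have weight one, and self-loops are allowed. We put $n=|T|$ and write ${}^\bullet x$ and $x^\bullet$ for the preset and postset of a node $x$.

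The language $\mathcal L(N)$ is the set of sequences that can be fired from $m_0$. For $w\in\mathcal L(N)$, the marking reached by $w$ is $m_w=m_0+C\vec w$, where $C$ is the incidence matrix and $\vec w$ is the Parikh vector of $w$. Linear algebra is over $\mathbb Q$. For a vector $x$ and a set $A$ of indices, $x(A)$ is the sum of the entries of $x$ in $A$, and $\chi_A$ is the characteristic vector of $A$.

A net is *$k$-bounded* if no reachable marking has more than $k$ tokens on a place, and *safe* if it is 1-bounded. It is *live* if every transition can be enabled from every reachable marking, and *reversible* if $m_0$ can be reached from every reachable marking. A *siphon* is a nonempty set $S$ of places with ${}^\bullet S\subseteq S^\bullet$. An unmarked siphon stays unmarked.

### 2.2. Free-Choice Nets

A net is *free-choice* if any two transitions have equal or disjoint presets. A *cluster* is a maximal set $c$ of transitions with the same preset ${}^\bullet c$. We write $[t]$ for the cluster of $t$ and $\gamma$ for the number of clusters. The transitions of a cluster $c$ are enabled together, and only they remove tokens from ${}^\bullet c$. A sequence *avoids* $c$ if it contains none of them.

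An *LSFC net* is a live, safe, strongly connected free-choice net with $\gamma\ge2$. (Connected live and bounded nets are always strongly connected [8], and for $\gamma=1$ the language is $T^*$.) We say that $t$ *feeds* $c$ if $t^\bullet\cap{}^\bullet c\ne\emptyset$.

**Lemma 2.1.** In an LSFC net, let $t\notin c$ and $p\in t^\bullet\cap{}^\bullet c$. Then $p$ is unmarked at every reachable marking that enables $t$. In particular, $t$ and $c$ are never enabled together, and a transition of $c$ occurs between any two occurrences of $t$.

**Proof:** Since $p\notin{}^\bullet t$, firing $t$ increases the number of tokens on $p$. The net is safe, and only $c$ can empty $p$. □

We use three known results.

**Theorem 2.1.** Let $N$ be an LSFC net.

1. (Blocking Theorem [10, 15]) For every cluster $c$ there is exactly one reachable marking $B_c$ that enables $c$ and no other cluster. It can be reached from every reachable marking by a sequence avoiding $c$.
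2. (Minimal siphons generate S-components [8, Ch. 5]) If $S$ is a minimal siphon, then $|{}^\bullet t\cap S|=|t^\bullet\cap S|\le1$ for every transition $t$.
3. (Rank Theorem [8, Ch. 6]) The matrix $C$ has rank $\gamma-1$.

### 2.3. Workflow Nets

We regard the reset transition as part of the net. Thus a *workflow net* is a strongly connected net with two distinct places $i,o$ and a transition $\mathbf r$ such that ${}^\bullet i=o^\bullet=\{\mathbf r\}$, ${}^\bullet\mathbf r=\{o\}$, $\mathbf r^\bullet=\{i\}$, and $m_0$ consists of one token on $i$. It is *sound* if it is live and bounded [1]. A *run* is a sequence $w$ without $\mathbf r$ such that $w\mathbf r\in\mathcal L(N)$.

In a sound workflow net, boundedness implies that $m_0$ is the only reachable marking that marks $i$. Hence the only reachable marking that marks $o$ consists of a single token, $\mathbf r$ always leads to $m_0$, and the net is reversible. Sound free-choice workflow nets are safe [2, Lemmas 2 and 3], and so they are LSFC nets. In such a net, $c_0=i^\bullet$ is a cluster with preset $\{i\}$.

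## 3. A Learning Algorithm for Free-Choice Nets

The Learner is given $T$ and must produce a net with language $\mathcal L(N)$. A query is a word $w\in T^*$. We consider two Teachers.

- A *plain Teacher* says whether $w\in\mathcal L(N)$.
- A *completing Teacher*, defined for reversible nets, adds to each positive answer a word $v$ with $m_{wv}=m_0$. We write $\ell$ for the maximal length of these completions.

For workflow nets, the completing Teacher is the Teacher of [9]. Queries in [9] do not contain $\mathbf r$, but this makes no difference. All our queries have the form $wt$ with $w$ known to be fireable, so the part of $w$ up to its last $\mathbf r$ can be deleted. A query $w\mathbf r$ is then answered by asking for $w$ and checking whether $w$ itself is returned as a run.

In Sections 3.1–3.3 we fix an LSFC net $N$. We first identify a small amount of data from which an equivalent net can be computed, and then show how to obtain it.

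### 3.1. The Trigger Graph

Let $M_t$ be the marking obtained by firing $t$ at $B_{[t]}$. We say that $t$ *triggers* $c$ if $M_t$ enables $c$. By liveness, every transition triggers some cluster. The next lemma says that this single experiment reveals everything that $t$ can ever enable.

**Lemma 3.1.**

1. If $t$ triggers $c$, then $t$ feeds $c$.
2. Let $m$ be reachable and $m\xrightarrow{t}m'$. If $c$ is disabled at $m$ and enabled at $m'$, then $t$ triggers $c$.

**Proof:** (1) If $t\notin c$, then $c$ is disabled at $B_{[t]}$, so $t$ supplies a missing token. If $t\in c$, then by safety $t$ consumes all tokens of ${}^\bullet c$ and must put them back.

(2) Here $t\notin c$, the transition $t$ feeds $c$, and $m$ marks every place of ${}^\bullet c\setminus t^\bullet$. Go from $m$ to $B_{[t]}$ avoiding $[t]$. Since $t$ stays enabled, Lemma 2.1 shows that no transition of $c$ occurs. So $B_{[t]}$ still marks every place of ${}^\bullet c\setminus t^\bullet$, and $M_t$ enables $c$. □

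The *trigger graph* $G$ has the clusters as vertices, and an edge from $[t]$ to $c$ labelled $t$ whenever $t$ triggers $c$. By Lemma 3.1(2), every cluster enabled along a sequence starting at $B_e$ is reachable from $e$ in $G$. Since $N$ is live, $G$ is strongly connected.

**Lemma 3.2.** A basis of $\ker C$ can be computed from $G$ in polynomial time.

**Proof:** Call $U\subseteq T$ *closed* if every cluster triggered by a transition of $U$ meets $U$. For closed $U$, let $G_U$ consist of the clusters meeting $U$ and the edges with labels in $U$. A *round* is a nonempty closed set $K$ with at most one transition per cluster such that $G_K$ is strongly connected.

We claim that $C\chi_K=0$ for every round $K$. Start at $B_e$ for a cluster $e$ meeting $K$, and fire only transitions of $K$. By Lemma 3.1(2) every enabled cluster meets $K$, so by liveness we can continue forever. Some marking repeats, which gives a nonzero vector $x\ge0$ with support in $K$ and $Cx=0$. If $t,t'\in K$ and $t$ triggers $[t']$, choose $p\in t^\bullet\cap{}^\bullet t'$. Row $p$ of $Cx=0$ gives
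$$x(t')=x({}^\bullet p)\ge x(t).$$
Since $G_K$ is strongly connected, $x$ is constant on $K$. This proves the claim.

We now cover $T$ by rounds, as in the classical construction of T-components [8, 12]. Let $U$ be the union of the rounds found so far, initially empty. We maintain that $G_U$ is strongly connected. While $U\ne T$, choose $t\notin U$, with $[t]$ meeting $U$ unless $U=\emptyset$. Such a $t$ exists, since otherwise no edge of $G$ would leave $G_U$. Select a transition $\alpha(c)$ in each cluster $c$ as follows.

- Put $\alpha([t])=t$.
- If $c\ne[t]$ meets $U$, take the first label on a shortest path from $c$ to $[t]$ in $G_U$.
- For every other $c$, take the first label on a shortest path in $G$ from $c$ to the set of clusters meeting $U\cup\{t\}$.

Every cluster reaches $[t]$ along edges with selected labels. Hence the transitions $\alpha(c)$, for the clusters $c$ reachable from $[t]$ along such edges, form a round $K$. Add $K$ to $U$. The graph $G_U$ stays strongly connected, because $K$ contains $t$.

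Consider $|U|$ minus the number of clusters meeting $U$. This quantity is $0$ after the first step. Each later step adds $t$ and exactly one transition for each newly met cluster, so it increases the quantity by one. The final value is $n-\gamma$, and so we obtain $n-\gamma+1$ rounds. Each contains a transition absent from the earlier ones, so their characteristic vectors are independent. By Theorem 2.1(3) they form a basis. □

### 3.2. A Canonical Net

For distinct clusters $e,c$ and a reachable marking $m$, write $m\leadsto_c e$ if some sequence avoiding $c$, possibly empty, leads from $m$ to a marking enabling $e$. We show that, for the pairs we need, this property depends on the position of a single token.

**Lemma 3.3.** Let $c$ be a cluster and $p\in{}^\bullet c$. There is a set $S$ of places containing $p$ such that $|{}^\bullet t\cap S|=|t^\bullet\cap S|\le1$ for all $t$, and $p$ is the only place of $S$ marked at $B_c$.

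**Proof:** Take $p$ and, for every cluster $d\ne c$, a place of ${}^\bullet d$ that is unmarked at $B_c$. Every transition has an input place in this set, so the set is a siphon. Let $S$ be a minimal siphon contained in it. By liveness $S$ is marked at $B_c$, so $p\in S$. Now apply Theorem 2.1(2). □

We call such a set $S$ a *thread* of $c$. It satisfies $S\cap{}^\bullet c=\{p\}$, and it carries exactly one token at every reachable marking.

**Lemma 3.4.** Let $S$ be a thread of $c$, and let $e\ne c$ be a cluster with an input place $q\in S$. Let $A_e$ be the set of places of $S$ that have a path to $q$ using only places of $S$ and transitions outside $c$. For every reachable marking $m$, the following are equivalent:

1. $m\leadsto_c e$;
2. $m(A_e)=1$;
3. there is a rational vector $x\ge0$ with $x(c)=0$ and $m+Cx=B_e$.

**Proof:** Let $S\cap{}^\bullet c=\{p\}$. We have $q\in A_e$ and $p\notin A_e$. If a transition $s\notin c$ has an output place in $A_e$, then its input place in $S$ also belongs to $A_e$. Therefore
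$$\sum_{a\in A_e}C(a,s)\le0\qquad\text{for all }s\notin c.$$
Every marking that enables $e$ marks $q$. So each of (1) and (3) implies $m(A_e)\ge1$, and hence (2).

Assume (2), and let $a\in A_e$ be the marked place. Take a sequence from $m$ to $B_c$ that avoids $c$. Since $B_c(a)=0$, it contains an output transition of $a$. Stop just before the first one, so that the cluster $a^\bullet$ is enabled. If $a=q$, this cluster is $e$. Otherwise, fire the first transition of a shortest path witnessing $a\in A_e$. This moves the token closer to $q$, and we repeat the argument. We eventually enable $e$, which proves (1).

Now continue to $B_e$ avoiding $e$. The token of $S$ stays on $q$, so this continuation also avoids $c$. The Parikh vector of the whole sequence satisfies (3). □

A *guard* for $c$ is a function $f$ from the reachable markings to $\{0,1\}$ with the following properties:

- (G1) $f(m)=1$ whenever $m$ enables $c$;
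- (G2) there is a set $I_f\subseteq T$ such that $f(m')=f(m)+\chi_{I_f}(s)-\chi_c(s)$ whenever $m\xrightarrow{s}m'$.

Guards are special regions in the sense of net synthesis [7]. A guard defines a place with preset $I_f$, postset $c$, and $f(m_0)$ initial tokens.

For a set $X$ of clusters with $c\notin X$, define
$$f_{X,c}(m)=\begin{cases}0&\text{if }m\leadsto_c e\text{ for some }e\in X,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 3.5.** If some thread $S$ of $c$ contains an input place of every cluster in $X$, then $f_{X,c}$ is a guard for $c$.

**Proof:** Let $S\cap{}^\bullet c=\{p\}$ and $A=\bigcup_{e\in X}A_e$. By Lemma 3.4, $f_{X,c}(m)=m(S\setminus A)$. Since $p\notin A$, (G1) holds.

Let $I$ be the set of transitions with an input place in $A\cup\{p\}$ and an output place in $S\setminus A$. A transition outside $c$ cannot move the token from $S\setminus A$ to $A$, and it moves the token from $A$ to $S\setminus A$ exactly when it belongs to $I$. A transition of $c$ takes the token from $p$, and puts it in $S\setminus A$ exactly when it belongs to $I$. So (G2) holds with $I_f=I$. □

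Suppose that $t\in e$ triggers $c\ne e$. Choose $p\in t^\bullet\cap{}^\bullet c$ and a thread $S$ of $c$ containing $p$. Since $t$ has an output place in $S$, it also has an input place in $S$. Thus $f_{\{e\},c}$ is a guard. The *canonical net* $N^*$ has the transitions $T$ and one place $f_{\{e\},c}$ for each pair $e\ne c$ such that $G$ has an edge from $e$ to $c$.

If $N$ is a workflow net, then $N^*$ may have several initially marked places. For this case we define a variant $N^\circ$.

- For $c\ne c_0,\{\mathbf r\}$, replace each $f_{\{e\},c}$ by $f_{\{e,c_0\},c}$. This is a guard by Lemma 3.5, because every thread is marked at $m_0$ and so contains $i$.
- Give $c_0$ the single guard $m\mapsto m(i)$, and give $\{\mathbf r\}$ the single guard $m\mapsto m(o)$.

**Theorem 3.1.** Let $N$ be an LSFC net.

1. $N^*$ is an LSFC net with at most $\gamma(\gamma-1)$ places and with language $\mathcal L(N)$.
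2. If $N$ is a workflow net, then the same holds for $N^\circ$, and $N^\circ$ is a sound workflow net.
3. Both nets can be computed in polynomial time from $G$ and firing sequences $u_c$ leading to the markings $B_c$.

**Proof:** Both nets have the following property.

(†) If $G$ has an edge from $e$ to $c\ne e$, then one of the chosen guards for $c$ vanishes at every $m$ with $m\leadsto_c e$.

This is immediate for the guards $f_{X,c}$. For the other two guards of $N^\circ$, note that a reachable marking that marks $i$ enables only $c_0$, and one that marks $o$ enables only $\mathbf r$.

Let $N'$ be either net. We show by induction on $w\in\mathcal L(N)$ that $w$ is fireable in $N'$, that it leaves $f(m_w)$ tokens on each place $f$, and that $N$ and $N'$ then enable the same transitions. The first two statements follow from the induction hypothesis and (G2). If $m_w$ enables $c$, then $c$ is enabled in $N'$ by (G1). Otherwise, go from $m_w$ to $B_c$ avoiding $c$, and let $t$ be the first transition after which $c$ is enabled. By Lemma 3.1(2), $t$ triggers $c$. Since $m_w\leadsto_c[t]$, property (†) shows that $c$ is disabled in $N'$.

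Hence $\mathcal L(N')=\mathcal L(N)$, and $N'$ is live and safe. The postset of each place is a cluster, and each cluster has a guard. So $N'$ is free-choice and has the same clusters as $N$.

For strong connectivity, let $t$ trigger $c$. Every guard for $c$ has value 1 at $M_t$. If $t\in c$, then (G2) gives $t\in I_f$ for all these guards. If $t\notin c$, then the guard $f$ from (†) vanishes at $B_{[t]}$, and again $t\in I_f$. So $N'$ has a path from $t$ to every transition of $c$. Since $G$ is strongly connected and every transition triggers some cluster, all transitions are mutually reachable. Every place has an output transition and, by liveness, an input transition. This proves (1) and the first part of (2).

In $N^\circ$, the guards $f_{\{e,c_0\},c}$ vanish at $m_0$ and at the marking that enables $\mathbf r$. Their places are therefore initially empty and not adjacent to $\mathbf r$. The remaining two places are copies of $i$ and $o$. So $N^\circ$ is a workflow net, and it is sound because it is live and safe.

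For (3), the place of a guard is determined by its values at $m_0$ and at the markings $B_{[s]}$ and $M_s$ for $s\in T$. Each of these markings is $m_w$ for a known word $w$. By Lemma 3.4, for the pairs $e,c$ in question, $m_w\leadsto_c e$ holds if and only if the linear program
$$x\ge0,\qquad x(c)=0,\qquad \vec w+x-\vec u_e\in\ker C$$
is feasible. By Lemma 3.2 we can write down this program from $G$ and solve it in polynomial time. The guards $m(i)$ and $m(o)$ say whether $c_0$ and $\mathbf r$ are enabled, which is known at all these markings. □

**Example.** A process starts with one of two tasks $s_1,s_2$. Task $s_1$ starts $a$ and $b$ in parallel, and a final task $z$ waits for both. Task $s_2$ starts only $b$, and puts a token directly on the place between $a$ and $z$. Then $s_2$ feeds $[z]$ but does not trigger it, and $z$ never directly follows $s_2$. The arc is nevertheless recovered. Task $a$ triggers $[z]$, and the guard "$a$ can no longer occur before $z$" is switched on by exactly $a$ and $s_2$.

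### 3.3. Learning the Blocking Markings

A *test* asks whether $wt\in\mathcal L(N)$, where $w$ is already known to be fireable. We first show that essentially only the failing tests cost anything. The method is the standard one for learning a subspace from positive examples (cf. [11]).

**Lemma 3.6.** With polynomial overhead per test, any sequence of tests can be carried out so that at most $n(n+1)$ successful tests are passed to the Teacher.

**Proof:** The quantity $\sum_{p\in{}^\bullet t}(1-m_w(p))$ is a linear function of $(1,\vec w)\in\mathbb Q^{n+1}$. By safety, it vanishes exactly when $m_w$ enables $t$. For each $t$, the Learner stores the span $V_t$ of the vectors $(1,\vec w)$ for which the Teacher has confirmed $wt$. A test whose vector lies in $V_t$ succeeds and is not passed on. Every other successful test increases $\dim V_t$. □

From now on all tests are handled in this way.

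**Lemma 3.7.** With at most $2n^2$ additional tests in total, the Learner can determine $[t]$ as soon as it knows a fireable word $wt$.

**Proof:** If $[t]$ is not yet known, test all transitions after $w$. Let $R$ be the set of enabled transitions whose clusters are not yet known. For distinct $s,s'\in R$, test $wss'$, and join $s$ and $s'$ by an undirected edge if the test fails.

The connected components of this graph are exactly the clusters contained in $R$. Indeed, transitions of different clusters do not disable each other. Moreover, every cluster $c$ contains a transition $s$ with ${}^\bullet c\not\subseteq s^\bullet$. Otherwise $c$, once enabled, would stay enabled forever, and $B_d$ could no longer be reached for $d\ne c$. By safety, this transition $s$ disables all of $c$.

The procedure is invoked at most $n$ times, and each ordered pair is tested at most once. □

A *tour* is a firing sequence $\sigma=\sigma_1\cdots\sigma_{2n}$ in which every block $\sigma_j$ contains all transitions. Algorithm 1 replays a tour while withholding a cluster $c$. It abandons every other cluster at its first failure.

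**Algorithm 1: Finding a blocking marking**

```
Input:  a tour σ and a cluster c
Output: a firing sequence leading to B_c

u ← ε;  Z ← {c}
for each letter t of σ, from left to right, do
    if [t] ∉ Z then
        if ut ∈ L(N) then u ← ut
        else add [t] to Z
return u
```

**Proposition 3.1.** Algorithm 1 returns a sequence leading to $B_c$, and fewer than $n$ of its tests fail.

**Proof:** Each failing test enlarges $Z$, which gives the bound. We show that a cluster added to $Z$ is never enabled again at $m_u$, and that all clusters end up in $Z$. Then no cluster other than $c$ is enabled at the end, and by liveness the final marking is $B_c$.

Let $v$ be the sequence of letters read so far that were not appended to $u$. All their clusters belong to $Z$. We claim that $uv$ is always fireable. This holds initially. If it holds before the letter $t$ is read, then $uv$ has the Parikh vector of the prefix read so far, so $uvt$ is fireable. This settles the case in which $t$ is not appended. If $t$ is appended, then $t$ is enabled at $m_u$ and $v$ avoids $[t]$. So $v$ needs no token from ${}^\bullet t$, and $utv$ is fireable.

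A cluster $d\ne c$ is disabled at $m_u$ when it is added to $Z$, and from then on $v$ contains a transition of $d$. Suppose that appending some later letter $t$ enables $d$ again. Then $t\notin d$ and $t$ feeds $d$. Instead of $t$, fire $v$ at $m_u$. Since $v$ avoids $[t]$, the transition $t$ stays enabled, and at some point $d$ is enabled too. This contradicts Lemma 2.1.

Finally, suppose that $d\in Z$ after $j$ blocks, and that $t\notin d$ feeds $d$. By Lemma 2.1, $t$ is appended at most once more. So $[t]\in Z$ after $j+2$ blocks. Since $N$ is strongly connected and $c\in Z$ from the start, all clusters belong to $Z$ after $2(\gamma-1)$ blocks. □

**Proposition 3.2.** Given a tour $\sigma$, the Learner can compute $N^*$, and for workflow nets $N^\circ$, with at most $4n^2$ failing tests, including those of Lemma 3.7. The runtime is polynomial in $n$ and $|\sigma|$.

**Proof:** Determine the clusters by Lemma 3.7, using prefixes of $\sigma$. Compute the sequences $u_c$ by Algorithm 1, with at most $n^2$ failing tests. Obtain $G$ by testing $u_{[t]}\,t\,s$ for all $t,s\in T$, and apply Theorem 3.1. □

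### 3.4. Obtaining a Tour

**Theorem 3.2. (Learning with Completions)** Every reversible LSFC net with $n$ transitions can be learned from a completing Teacher with at most $5n^2+3n$ queries, in time polynomial in $n$ and $\ell$. The output is an LSFC net with fewer than $n^2$ places. If the target is a workflow net, the output is a sound free-choice workflow net.

**Proof:** Call a firing sequence a *cycle* if it leads back to $m_0$. The Learner finds a transition enabled at $m_0$ with at most $n$ tests, and has the Teacher complete it to a cycle. Let $U$ be the set of transitions occurring in the cycles collected so far. Their clusters are determined by Lemma 3.7. While some cluster meeting $U$ contains a transition $t\notin U$, the Learner takes a prefix $w$ of a collected cycle that enables this cluster, and has $wt$ completed to a new cycle. This uses at most $n$ completions in total, and all cycles have length at most $n(\ell+1)$.

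At the end, $U$ is a nonempty union of clusters. If $t\in U$ feeds $d$, then a cycle containing $t$ contains a transition of $d$, because it restores the marking. By strong connectivity, $U=T$. So if $\rho$ is the concatenation of the cycles, then $\rho^{2n}$ is a tour, and Proposition 3.2 applies.

The Teacher receives at most $n$ requests for completions, $4n^2+n$ failing tests, and $n(n+1)$ successful tests. □

Completions are only used to see every task once. An event log can serve the same purpose, which gives a very weak replacement for the usual completeness assumption on logs.

**Corollary 3.1.** Given any set of runs of a sound free-choice workflow net in which every task occurs at least once, an equivalent sound free-choice workflow net can be computed in polynomial time with at most $5n^2+n$ queries to a plain Teacher.

**Proof:** Let $\rho$ be the concatenation of the runs, each followed by $\mathbf r$. Apply Proposition 3.2 and Lemma 3.6 to the tour $\rho^{2n}$. □

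### 3.5. A Matching Lower Bound

**Theorem 3.3.** Let $h\ge2$ and $n=2h+3$. Every deterministic Learner for sound free-choice workflow nets with $n$ transitions needs at least $h^2$ queries to a completing Teacher in the worst case.

**Proof:** The net $N_0$ has the transitions *start*, $a_1,\dots,a_h$, $b_1,\dots,b_h$, *end* and $\mathbf r$. The place $i$ leads to *start*, and *end* leads to $o$. There is a place from *start* to each $a_j$, a place $p_{jk}$ from each $a_j$ to each $b_k$, and a place from each $b_k$ to *end*. Let $N_{jk}$ be $N_0$ without $p_{jk}$. All these nets are sound free-choice workflow nets, and $\mathcal L(N_0)\subsetneq\mathcal L(N_{jk})$.

The Teacher answers according to $N_0$. Positive answers and their completions are valid for every $N_{jk}$. Suppose that $w$ is rejected, and let $us$ be its shortest prefix outside $\mathcal L(N_0)$. Then $w\in\mathcal L(N_{jk})$ is possible only if $p_{jk}$ is the sole unmarked input place of $s$ after $u$ in $N_0$. So each query excludes at most one of the $h^2$ nets $N_{jk}$, and the Learner must exclude all of them. □

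## 4. Learning without Completions

A black-box system can be tested, but it does not suggest how to finish an execution. We now construct a tour of an arbitrary LSFC net with a plain Teacher. The steering rule is that of pointing allocations [8], applied to the part of the net discovered so far.

The Learner maintains a graph $H$ on the clusters, initially without edges. An edge from $[t]$ to $d\ne[t]$, labelled $t$, records that $t$ is known to feed $d$. A *bottom component* is a strongly connected component of $H$ with no outgoing edge, and we identify it with the set of its transitions.

The Learner works in *phases*, during which $H$ is fixed. Every bottom component $D$ has a *target* $t_D\in D$, initially its first transition in a fixed order on $T$. The targets determine a choice $\alpha(d)\in d$ for each cluster $d$. If $d$ contains a target, then $\alpha(d)$ is that target. Otherwise $\alpha(d)$ is the first label on a shortest path in $H$ from $d$ to the set of clusters containing a target.

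A phase starts with $w=\varepsilon$ and repeats the following steps.

1. Find a transition $s$ enabled after $w$, determine $[s]$ by Lemma 3.7, and append $\alpha([s])$ to $w$.
2. If the appended transition is a target $t_D$, replace this target by the next transition of $D$ in cyclic order.

The phase ends as soon as the target of some component $D$ has gone through all of $D$ exactly $2n$ times. Clusters that have not yet been discovered are isolated vertices of $H$. They do not affect the choices in other clusters, so the Learner need not know them in advance.

**Lemma 4.1.** Every phase ends, with $|w|\le2n^4$.

**Proof:** Consider a stretch of the phase in which no target fires, so that $\alpha$ is fixed. A cluster at distance $k$ in $H$ from the clusters of the targets fires at most $k$ times in this stretch. This is clear for $k=0$. For $k>0$, the chosen transition feeds a cluster at distance $k-1$, and by Lemma 2.1 it fires at most once more often than that cluster. So the stretch has length less than $n^2$. Targets fire at most $\sum_D2n|D|\le2n^2$ times in a phase. □

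If the phase ends with $D=T$, then $w$ is a tour. Otherwise the Learner can extend $H$.

**Lemma 4.2.** If a phase ends with $D\ne T$, then the Learner can find a transition of $D$ and a cluster outside $D$ that it feeds, in polynomial time and with one failing test.

**Proof:** Let $w_j$ be obtained from $w$ by deleting the last $j$ occurrences of transitions of $D$. We first show that some $w_j$ is not fireable.

By strong connectivity there are $t\in D$, a cluster $d$ outside $D$, and a place $p\in t^\bullet\cap{}^\bullet d$. Since $t$ occurs at least twice in $w$, its first occurrence is followed by a transition of $d$. Choose $j$ so that this occurrence is the one deleted in passing from $w_{j-1}$ to $w_j$. Then
$$w_{j-1}=y\,t\,z\,s\,z',\qquad w_j=y\,z\,s\,z',$$
where $s\in d$ and $z$ avoids $d$. Suppose that $w_{j-1}$ is fireable. By Lemma 2.1, $p$ is unmarked after $y$. It is marked after $yt$ and stays marked throughout $z$, so by safety no transition of $z$ has $p$ as an output place. Hence $yzs$ is not fireable.

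The Learner tests $w_1,w_2,\dots$, each from left to right, up to the first failure. At that point it knows words $y,z$ and transitions $t\in D$, $s\notin D$ such that $ytzs$ and $yz$ are fireable but $yzs$ is not. The markings $m_{ytz}$ and $m_{yz}$ differ by the effect of $t$. Therefore $t$ feeds $[s]$. □

**Theorem 4.1. (Learning from Yes/No Answers)** Every LSFC net with $n$ transitions can be learned from a plain Teacher with $O(n^3)$ queries, in time polynomial in $n$. The output is as in Theorem 3.2.

**Proof:** Run phases, adding the edge given by Lemma 4.2 after each, until a tour is found. Then apply Proposition 3.2.

Each new edge leaves a bottom component $D$. If it merges no components, then $D$ ceases to be a bottom component. Otherwise the number of components drops, and the number of bottom components does not grow. The sum of these two numbers is initially $2\gamma$, so there are at most $2n$ phases. By Lemma 4.1 the runtime is polynomial.

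It remains to count the queries. In step 1 of a phase, the Learner first looks for a transition $s$ with $(1,\vec w)\in V_s$, in the notation of Lemma 3.6. This needs no query. If there is none, it asks the Teacher about the transitions one by one. By liveness it gets a positive answer after fewer than $n$ negative ones, and this answer enlarges some $V_s$. Over all phases this happens at most $n(n+1)$ times, for a total of $O(n^3)$ queries. All other parts of the algorithm use $O(n^2)$ queries. □

## 5. A Lower Bound for Bounded Free-Choice Nets

The lower bound of [9] shows that the free-choice assumption cannot be dropped. Theorem 2.1 holds for all live and bounded connected free-choice nets, so one might expect that safety can. It cannot, as we show by adapting Angluin's lower bound for monotone formulas [6].

**Theorem 5.1.** For every $h\ge2$ there is a family of live, reversible, strongly connected, $(h+1)$-bounded free-choice nets with $4h+1$ transitions and $3h+3$ places on which every deterministic Learner asks queries of total length at least $2^h-1$ in the worst case, even with a completing Teacher.

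**Proof:** Let $V=\{1,\dots,h\}\times\{0,1\}$. Call the sets $\{j\}\times\{0,1\}$ *pairs*, and call a set with exactly one element from each pair a *transversal*.

Take a place *idle* with $h$ tokens, a place *done* with one token, and empty places $p_v$ for $v\in V$. A transition $a_v$ moves a token from *idle* to $p_v$, a transition $b_v$ moves one from $p_v$ to *done*, and a transition $z$ moves one from *done* to *idle*. These places always carry $h+1$ tokens in total.

For $Y\subseteq V$, let $q_Y$ be an initially empty place with postset $\{z\}$ and preset $\{a_v:v\in Y\}\cup\{b_v:v\notin Y\}$. Every reachable marking satisfies
$$m(q_Y)=m(\mathit{done})-1+\sum_{v\in Y}m(p_v).$$
Let $N'$ be the net obtained by adding $q_Y$ for all $h$ pairs $Y$. For a transversal $Y$, let $N_Y$ be $N'$ with the further place $q_Y$.

All these nets are strongly connected, free-choice and $(h+1)$-bounded. In each of them, $z$ is enabled whenever $m(\mathit{done})\ge2$. So we can always return to $m_0$ by moving all $h+1$ tokens to *done* and firing $z$ exactly $h$ times. The nets are therefore reversible, and they are live because every transition can occur.

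If $m(\mathit{done})=1$, then $z$ is enabled in $N'$ exactly when the other $h$ tokens occupy the places $p_v$ of a transversal. The same holds in $N_Y$, except for the single transversal $V\setminus Y$. Thus the $2^h$ languages $\mathcal L(N_Y)$ are distinct subsets of $\mathcal L(N')$.

The Teacher answers according to $N'$ and uses the completions just described. A negative answer is valid for every $N_Y$. A positive answer is valid for $N_Y$ unless the query fires $z$ while the tokens occupy *done* and the transversal $V\setminus Y$. So a query of length $k$ excludes at most $k$ of the nets, and the Learner must exclude all but one. □

## 6. Conclusion

We have shown that the query complexity of sound free-choice workflow nets in the setting of [9] is $\Theta(n^2)$, and that an equivalent sound free-choice workflow net can be computed in polynomial time. The reason is structural: a live and safe free-choice net is determined, up to language equivalence, by one firing sequence to each blocking marking and the transitions enabled one step later. These data can also be found with yes/no answers alone.

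Two questions remain open. For a plain Teacher and no initial log, our bounds are $\Omega(n^2)$ and $O(n^3)$, and by Proposition 3.2 the gap lies entirely in the cost of finding a tour. We also do not know whether sound and safe asymmetric-choice workflow nets can be learned with polynomially many queries.

## References

[1] van der Aalst, W. M. P.: The Application of Petri Nets to Workflow Management, *Journal of Circuits, Systems, and Computers*, **8**(1), 1998, 21–66.

[2] van der Aalst, W. M. P.: Markings in Perpetual Free-Choice Nets Are Fully Characterized by Their Enabled Transitions, *Petri Nets*, 2018, arXiv:1801.04315.

[3] van der Aalst, W. M. P.: Free-choice Nets with Home Clusters are Lucent, *Fundamenta Informaticae*, 2021.

[4] van der Aalst, W. M. P., Weijters, A. J. M. M., Maruster, L.: Workflow Mining: Discovering Process Models from Event Logs, *IEEE Transactions on Knowledge and Data Engineering*, **16**(9), 2004, 1128–1142.

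[5] Angluin, D.: Learning Regular Sets from Queries and Counterexamples, *Information and Computation*, **75**(2), 1987, 87–106.

[6] Angluin, D.: Queries and Concept Learning, *Machine Learning*, **2**(4), 1988, 319–342.

[7] Badouel, E., Bernardinello, L., Darondeau, P.: *Petri Net Synthesis*, Springer, 2015.

[8] Desel, J., Esparza, J.: *Free Choice Petri Nets*, Cambridge University Press, 1995.

[9] Esparza, J., Leucker, M., Schlund, M.: Learning Workflow Petri Nets, *Fundamenta Informaticae*, **113**(3–4), 2011, 205–228.

[10] Gaujal, B., Haar, S., Mairesse, J.: Blocking a Transition in a Free Choice Net and What It Tells about Its Throughput, *Journal of Computer and System Sciences*, **66**(3), 2003, 515–548.

[11] Helmbold, D., Sloan, R., Warmuth, M. K.: Learning Integer Lattices, *SIAM Journal on Computing*, **21**(2), 1992, 240–266.

[12] Jančar, P., Best, E., Devillers, R., Ošťádal, M.: Well-Formed Free-Choice Petri Nets Revisited, 2026, arXiv:2602.02352.

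[13] de Medeiros, A. K. A., van Dongen, B. F., van der Aalst, W. M. P., Weijters, A. J. M. M.: *Process Mining: Extending the α-algorithm to Mine Short Loops*, Technical report, Eindhoven University of Technology, 2004.

[14] Muscholl, A., Walukiewicz, I.: Active Learning for Sound Negotiations, *LICS*, 2022, arXiv:2110.02783.

[15] Wehler, J.: Simplified Proof of the Blocking Theorem for Free-Choice Petri Nets, *Journal of Computer and System Sciences*, **76**(7), 2010, 532–537.

[16] Weidlich, M., van der Werf, J. M.: On Profiles and Footprints – Relational Semantics for Petri Nets, *Petri Nets*, 2012.
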